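\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Proposition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\hvt}{\hat{\vartheta}}
\newcommand{\bs}{\bar{\sigma}}
\newcommand{\cf}{\mathscr{C}}
\newcommand{\hcf}{\hat{\mathscr{C}}}
\newcommand{\dto}{\xrightarrow{\ \mathcal{D}\ }}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of Asymptotic Normality for a Minimum Distance Estimator under Multiscale Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
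\maketitle

\begin{abstract}
\noindent
We give a short, self-contained proof of the theorem of Borodavka, Krumscheid and Pavliotis on the asymptotic normality of a minimum distance estimator (MDE) for multiscale Langevin diffusions. A single estimate for the Poisson equation, uniform in the scale parameter and in the test function, replaces the separate limit theorems behind the original argument. The proof also reaches the endpoint of the admissible time horizons. For long horizons the theorem needs an integrability condition that the original proof uses but its statement omits. We show by example that this condition cannot be dropped.
\end{abstract}

\section{Introduction}

Effective equations for multiscale systems are usually calibrated with data from the full system, so the fitted model is misspecified. This matters even when the scale parameter $\eps$ is small: the maximum likelihood estimator of a homogenized drift is asymptotically biased unless the data are subsampled \cite{PS07, PPS09} or filtered \cite{AGPSZ}. Borodavka, Krumscheid and Pavliotis \cite{BKP} avoid such preprocessing by matching the empirical characteristic function of the trajectory to that of the effective invariant law. Their main theorem \cite[Proposition 4.3]{BKP} concerns one-dimensional overdamped Langevin dynamics. It states that this minimum distance estimator (MDE) is asymptotically normal when $\eps \to 0$ and the time horizon $T_\eps$ diverges at the same time.

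The proof in \cite{BKP}, the only one known to us, imports an $\eps$-dependent mean ergodic theorem and an $\eps$-dependent central limit theorem from Borodavka and Krumscheid \cite{BK}.\footnote{Descriptions of \cite{BKP, BK} and their numbering refer to the 2025 arXiv versions.} That work, which also underlies the density estimator of \cite{BHKZ}, obtains the ergodic theorem from hitting times, comparison of solutions with different starting points, and local times. It then needs a further convergence result to reach the central limit theorem. On top of this, \cite{BKP} bounds the bias through multinomial expansions of Fourier series and identifies the variance through convergence of solutions of Poisson equations.

Our proof rests on one observation. For a bounded test function $f$, the solution $\Phi_\eps$ of the Poisson equation satisfies $\|\Phi_\eps'\|_\infty \le C\|f\|_\infty$ with $C$ independent of $\eps$. By It\^o's formula, time averages then have mean square error at most $C\|f\|_\infty^2/T$. The quadratic variation of the martingale in that formula is again the time integral of a bounded function, a multiple of $(\Phi_\eps')^2$. The same estimate therefore applies to it, and the central limit theorem follows with no separate ergodic theory. Applied to sines and cosines, the estimate also controls the error in linearizing the MDE. The bias is handled by integration by parts.

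The individual tools are classical. Martingale approximation through the Poisson equation is developed in \cite{Bha, Kut, CCG} and is also behind the central limit theorem used in \cite{BKP}; for its use in mean square bounds see \cite{MST}. Derivative bounds for the explicit one-dimensional solution are familiar from Stein's method \cite{CGS} and appear for diffusions in \cite{GS}. The coordinate in our moment bound is the harmonic coordinate of homogenization \cite{BLP}. Linearization of minimum distance functionals is treated in \cite{Ber, Mil}. Our contribution is to arrange these tools so that uniformity in $\eps$ comes only from the boundedness of the fast potential. No result of \cite{BKP} or \cite{BK} is assumed.

Section \ref{sec:setting} defines the MDE. Section \ref{sec:asymptotic} linearizes it and gives a brief proof of the general robustness results of \cite{BKP}. Section \ref{sec:langevin} proves the main theorem, Proposition \ref{prop:main}, and Remark \ref{rem:compare} compares its hypotheses with the original ones. Section \ref{sec:conclusion} concludes. Appendix \ref{app} holds an averaging lemma and the counterexample.

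\section{Problem Setting and Approach} \label{sec:setting}

Let $\Theta \subset \R^m$ be open and bounded, and let $\mu(\vt,\cdot)$, $\vt \in \Theta$, be probability densities on $\R^d$ with characteristic functions $\cf_\vt$. Fix the true parameter $\vt_0 \in \Theta$ and put $\mu := \mu(\vt_0,\cdot)$. For a density $\nu$ we write $\nu[f] := \int f\nu \, dx$. Given a probability density $\varphi$ on $\R^d$, we regard $H := L^2(\varphi;\mathbb{C})$ as a real Hilbert space with
\begin{equation} \label{eq:inner}
  \langle y, z \rangle := \operatorname{Re} \int_{\R^d} y(u)\overline{z(u)}\,\varphi(u)\,du, \qquad \|y\|^2 := \langle y,y\rangle .
\end{equation}

A \emph{best fit} to $y \in H$ is a limit of a minimizing sequence for $\vt \mapsto \|y - \cf_\vt\|$ on $\Theta$. Best fits always exist, and every minimizer is one. The MDE $\hvt_T(Y)$ of a trajectory $Y$ is any measurable choice of a best fit to
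\[
  \hcf_T(Y)(u) := \frac1T \int_0^T e^{iu^\top Y(t)}\,dt .
\]
The identifiability condition is
\begin{equation} \label{eq:ident}
  d_\delta := \inf_{\vt \in \Theta,\ |\vt - \vt_0| > \delta} \|\cf_\vt - \cf_{\vt_0}\| > 0 \quad \text{for all } \delta > 0 .
\end{equation}
It enters, as in \cite{BKP}, through the triangle inequality. A minimizing sequence $(\vt_n)$ has $\lim_n \|y - \cf_{\vt_n}\| \le \|y - \cf_{\vt_0}\|$, so every best fit $\vt$ to $y$ satisfies
\begin{equation} \label{eq:basic}
  |\vt - \vt_0| > \delta \quad \Longrightarrow \quad d_\delta \le 2\|y - \cf_{\vt_0}\| .
\end{equation}

\section{Asymptotic properties} \label{sec:asymptotic}

Call a process $Y$ \emph{ergodic with density} $\nu$ if $T^{-1}\int_0^T f(Y(t))\,dt \to \nu[f]$ in probability for every bounded continuous $f$. The first result contains \cite[Propositions 3.2 and 3.4]{BKP}, without the moment assumptions of the latter. It is not needed for the main theorem.

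\begin{Proposition} \label{prop:robust}
Assume \eqref{eq:ident}. Let $X_\eps$, $\eps>0$, be $\R^d$-valued processes, fix $\delta > 0$, and put $P(\eps,T) := \Pb(|\hvt_T(X_\eps) - \vt_0| > \delta)$.
\begin{itemize}
\item[(i)] If each $X_\eps$ is ergodic with density $\mu_\eps$, and $\mu_\eps \to \mu$ weakly, then
\[ \lim_{\eps \to 0} \limsup_{T \to \infty} P(\eps,T) = 0 . \]
\item[(ii)] If $X$ is ergodic with density $\mu$ and, for each $T$, $X_\eps \to X$ in law in a Banach space continuously embedded in $L^1([0,T];\R^d)$, then
\[ \lim_{T \to \infty} \limsup_{\eps \to 0} P(\eps,T) = 0 . \]
\end{itemize}
\end{Proposition}

\begin{proof}
By \eqref{eq:basic} and Markov's inequality,
\[
  P(\eps,T) \le \frac{4}{d_\delta^2} \int_{\R^d} \E\big|\hcf_T(X_\eps)(u) - \cf_{\vt_0}(u)\big|^2 \varphi(u)\,du .
\]
The expectation is at most $4$, so we may take the limits for fixed $u$. In case (i) it tends first to $|\mu_\eps[e^{iu^\top\cdot}] - \cf_{\vt_0}(u)|^2$ and then to zero. In case (ii), the map $Y \mapsto \hcf_T(Y)(u)$ is bounded and $|u|/T$-Lipschitz on $L^1$. The expectation thus tends first to $\E|\hcf_T(X)(u) - \cf_{\vt_0}(u)|^2$ and then to zero.
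\end{proof}

The linearization is a deterministic fact. We need it only for a scalar parameter.

\begin{Proposition} \label{prop:linear}
Let $m = 1$. Assume \eqref{eq:ident}, that $\vt \mapsto \cf_\vt \in H$ is smooth, and that $J := \|\partial_\vt \cf_{\vt_0}\|^2 > 0$. Then every $y$ in some open ball around $\cf_{\vt_0}$ has a unique best fit $\Pi(y)$. The map $\Pi$ is smooth, $\Pi(\cf_{\vt_0}) = \vt_0$, and
\begin{equation} \label{eq:linear}
  \Pi(y) - \Pi(z) = J^{-1}\langle y - z, \partial_\vt \cf_{\vt_0} \rangle + o(\|y - z\|) \quad \text{as } y, z \to \cf_{\vt_0} .
\end{equation}
\end{Proposition}

\begin{proof}
The smooth function $F(\vt,y) := \langle y - \cf_\vt, \partial_\vt \cf_\vt \rangle$ satisfies $F = 0$ and $\partial_\vt F = -J$ at $(\vt_0,\cf_{\vt_0})$. By the implicit function theorem there is an interval $I = [\vt_0 - \delta, \vt_0 + \delta] \subset \Theta$ in which $F(\cdot,y)$ has exactly one zero $\Pi(y)$ for every $y$ near $\cf_{\vt_0}$. Moreover, $\Pi$ is smooth with derivative $J^{-1}\langle \,\cdot\,, \partial_\vt \cf_{\vt_0}\rangle$ at $\cf_{\vt_0}$, and the mean value theorem gives \eqref{eq:linear}. If also $\|y - \cf_{\vt_0}\| < d_\delta/2$, then by \eqref{eq:basic} each best fit to $y$ lies in $I$. It is then a minimizer in the open set $\Theta$, hence a zero of $F(\cdot,y)$, and so equals $\Pi(y)$.
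\end{proof}

\section{Multiscale overdamped Langevin diffusion} \label{sec:langevin}

Let $\alpha, \sigma > 0$, let $p \in C^1(\R)$ be $1$-periodic, and let $V \in C^1(\R)$ satisfy
\begin{equation} \label{eq:dissip}
  -xV'(x) \le a - bx^2, \quad x \in \R,
\end{equation}
for some $a, b > 0$. The data are a solution of
\begin{equation} \label{eq:sde}
  dX_\eps(t) = -\Big[\alpha V'(X_\eps(t)) + \frac1\eps p'\Big(\frac{X_\eps(t)}{\eps}\Big)\Big]dt + \sqrt{2\sigma}\,dW(t), \qquad X_\eps(0) = X_0,
\end{equation}
where $X_0$ may be random but does not depend on $\eps$. Set
\[
  Z^\pm := \int_0^1 e^{\pm p(y)/\sigma}\,dy, \qquad K := \frac{1}{Z^+Z^-}, \qquad \vt_0 := \alpha K, \qquad \bs := \sigma K .
\]
The homogenized equation is $dX = -\vt_0 V'(X)\,dt + \sqrt{2\bs}\,dW$, although the proof never uses convergence to it. We estimate $\vt_0$ with $\bs$ known. Thus $\mu(\vt,x)$ is proportional to $e^{-\vt V(x)/\bs}$, and $\Theta \ni \vt_0$ is a bounded open interval with closure in $(0,\infty)$. Define
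\[
  q_\eps(x) := e^{-p(x/\eps)/\sigma}, \qquad \mu_\eps := \frac{q_\eps\,\mu}{\mu[q_\eps]}, \qquad \cf^\eps(u) := \mu_\eps[e^{iu\,\cdot}] .
\]
The generator of \eqref{eq:sde} is $L_\eps g = \sigma \mu_\eps^{-1}(\mu_\eps g')'$.

Below, $c, C > 0$ denote constants that do not depend on $\eps$, on time, or on the test function. Since $p$ is bounded,
\begin{equation} \label{eq:compare}
  c \le q_\eps \le C, \qquad c\mu \le \mu_\eps \le C\mu .
\end{equation}
By \eqref{eq:dissip}, $\sgn(x)V'(x) \to \infty$ as $|x| \to \infty$. Hence $V(x) \ge |x| - C$, and $\mu(x) \le -\sgn(x)\mu'(x)$ outside a compact interval. Integrating the last inequality, and using that $\mu$ is bounded below on that interval, we get
\begin{equation} \label{eq:tail}
  \min\Big\{ \int_{-\infty}^x \mu(y)\,dy, \ \int_x^\infty \mu(y)\,dy \Big\} \le C\mu(x), \quad x \in \R .
\end{equation}

We first treat the bias.

\begin{Lemma} \label{lem:bias}
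As $\eps \to 0$, $\mu[q_\eps] \to Z^-$ and $\mu_\eps[f] \to \mu[f]$ for every bounded measurable $f$. If $k \in \N_0$, $\mu \in W^{k,1}(\R)$ and $\int |u|^{2k}\varphi(u)\,du < \infty$, then $\|\cf^\eps - \cf_{\vt_0}\| = o(\eps^k)$. In particular, $\cf^\eps \to \cf_{\vt_0}$ in $H$ with no further assumption.
\end{Lemma}

\begin{proof}
The first two limits follow from Lemma \ref{lem:average} with $k = 0$, applied to $\mu$ and $f\mu$. The function $g_u(x) := (e^{iux} - \cf_{\vt_0}(u))\mu(x)$ has integral zero, and
\[
  \cf^\eps(u) - \cf_{\vt_0}(u) = \frac{1}{\mu[q_\eps]} \int_\R g_u q_\eps \,dx .
\]
By Leibniz's rule, $\|g_u^{(k)}\|_{L^1} \le C(1 + |u|)^k$. Lemma \ref{lem:average} shows that $\eps^{-k}|\cf^\eps(u) - \cf_{\vt_0}(u)|$ is at most $C(1+|u|)^k$ and tends to zero for each $u$. Dominated convergence finishes the proof.
\end{proof}

The next lemma is the estimate announced in the introduction. For $f \in C_b(\R;\R)$ put
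\begin{equation} \label{eq:poisson}
  G_\eps(x) := \int_{-\infty}^x (f(y) - \mu_\eps[f])\,\mu_\eps(y)\,dy, \qquad \Phi_\eps(x) := \int_0^x \frac{G_\eps(y)}{\sigma\mu_\eps(y)}\,dy .
\end{equation}
Then $\Phi_\eps \in C^2(\R)$ and $L_\eps \Phi_\eps = f - \mu_\eps[f]$.

\begin{Lemma} \label{lem:key}
Let $X_0$ be bounded. For all $\eps > 0$, $T \ge 1$ and $f \in C_b(\R;\R)$ we have $\|\Phi_\eps'\|_\infty \le C\|f\|_\infty$ and
\begin{equation} \label{eq:ito}
  \int_0^T \big(f(X_\eps(t)) - \mu_\eps[f]\big)\,dt = -\sqrt{2\sigma}\int_0^T \Phi_\eps'(X_\eps(t))\,dW(t) + R, \qquad \E R^2 \le C\|f\|_\infty^2 .
\end{equation}
Consequently,
\begin{equation} \label{eq:mse}
  \E\Big| \frac1T \int_0^T f(X_\eps(t))\,dt - \mu_\eps[f] \Big|^2 \le \frac{C\|f\|_\infty^2}{T} .
\end{equation}
\end{Lemma}

\begin{proof}
The integrand of $G_\eps$ has total integral zero, so $|G_\eps(x)|$ can be computed on either side of $x$. By \eqref{eq:compare} and \eqref{eq:tail}, $|G_\eps| \le C\|f\|_\infty\,\mu_\eps$, which is the bound on $\Phi_\eps'$. It\^o's formula gives the identity in \eqref{eq:ito} with
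\[
  R = \Phi_\eps(X_\eps(T)) - \Phi_\eps(X_0), \qquad |R| \le C\|f\|_\infty\,|X_\eps(T) - X_0| .
\]

To bound $\E X_\eps(T)^2$, use the coordinate $s(x) := \int_0^x q_\eps(y)^{-1}dy$. It removes the fast drift, in that $L_\eps s = -\alpha V's'$. Both $s'(x)$ and $s(x)/x$ lie in $[c,C]$, so \eqref{eq:dissip} gives
\[
  L_\eps(s^2)(x) = 2\sigma s'(x)^2 - 2\alpha\, xV'(x)\,s'(x)\frac{s(x)}{x} \le A - \lambda s(x)^2
\]
with $A, \lambda > 0$ independent of $\eps$. Applying It\^o's formula to $e^{\lambda t}s(X_\eps(t))^2$, with localization and Fatou's lemma, yields $\E\, s(X_\eps(T))^2 \le \E\, s(X_0)^2 + A/\lambda$. Hence $\E X_\eps(T)^2 \le C$, and \eqref{eq:ito} is proved. The It\^o isometry then gives \eqref{eq:mse}.
\end{proof}

Since the constant in \eqref{eq:mse} does not depend on $f$, the test function may vary with $\eps$. This is all that the central limit theorem requires.

\begin{Proposition} \label{prop:clt}
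Let $X_0$ be bounded, $f \in C_b(\R;\R)$, and $T_\eps \to \infty$ as $\eps \to 0$. With $G(x) := \int_{-\infty}^x (f - \mu[f])\mu\,dy$,
\[
  \frac{1}{\sqrt{T_\eps}} \int_0^{T_\eps} \big(f(X_\eps(t)) - \mu_\eps[f]\big)\,dt \dto \mathcal{N}(0,\tau_f^2), \qquad \tau_f^2 := \frac{2}{\bs}\int_\R \frac{G^2}{\mu}\,dx .
\]
\end{Proposition}

\begin{proof}
By \eqref{eq:ito} it suffices to consider the martingale term. This term and its quadratic variation are
\[
  N_\eps := -\sqrt{\frac{2\sigma}{T_\eps}} \int_0^{T_\eps} \Phi_\eps'(X_\eps(t))\,dW(t), \qquad Q_\eps := \frac{1}{T_\eps}\int_0^{T_\eps} 2\sigma\,\Phi_\eps'(X_\eps(t))^2\,dt .
\]
Apply \eqref{eq:mse} to the uniformly bounded functions $2\sigma(\Phi_\eps')^2$. It gives $Q_\eps - v_\eps \to 0$ in $L^2(\Pb)$, where
\[
  v_\eps := 2\sigma\mu_\eps[(\Phi_\eps')^2] = \frac{2\mu[q_\eps]}{\sigma} \int_\R \frac{G_\eps(x)^2}{\mu(x)}\,e^{p(x/\eps)/\sigma}\,dx .
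\]
By Lemma \ref{lem:bias}, $G_\eps \to G$ pointwise. Since $G_\eps^2/\mu \le C\|f\|_\infty^2\,\mu$, it follows that $G_\eps^2/\mu \to G^2/\mu$ in $L^1(\R)$. We may therefore replace $G_\eps$ by $G$ in the integral, and Lemma \ref{lem:average} with $k = 0$ gives
\[
  v_\eps \to \frac{2Z^-Z^+}{\sigma}\int_\R \frac{G^2}{\mu}\,dx = \tau_f^2 .
\]
Thus $Q_\eps \to \tau_f^2$ in probability, and $Q_\eps \le C\|f\|_\infty^2$. For $r \in \R$ we have $\E\exp(irN_\eps + r^2Q_\eps/2) = 1$, because the corresponding exponential local martingale is bounded on $[0,T_\eps]$. Therefore
\[
  \big| e^{r^2\tau_f^2/2}\,\E e^{irN_\eps} - 1 \big| \le \E\big| e^{r^2\tau_f^2/2} - e^{r^2Q_\eps/2} \big| \to 0 . \qedhere
\]
\end{proof}

We can now prove the main theorem. Its variance is expressed through
\begin{align*}
  J &:= \|\partial_\vt\cf_{\vt_0}\|^2, &
  h(x) &:= \langle e^{ix\,\cdot} - \cf_{\vt_0}, \partial_\vt\cf_{\vt_0} \rangle, \\
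  \tau^2 &:= 2\bs\int_\R \Phi'(x)^2\mu(x)\,dx, &
  \Phi(x) &:= \int_0^x \frac{1}{\bs\mu(y)}\int_{-\infty}^y h(z)\mu(z)\,dz\,dy .
\end{align*}

\begin{Proposition} \label{prop:main}
Let $T_\eps \to \infty$ as $\eps \to 0$. Then $J > 0$, the best fit $\vt_\eps$ to $\cf^\eps$ is unique for small $\eps$ and tends to $\vt_0$, and
\begin{equation} \label{eq:centered}
  \sqrt{T_\eps}\,\big(\hvt_{T_\eps}(X_\eps) - \vt_\eps\big) \dto \mathcal{N}(0,\tau^2/J^2) .
\end{equation}
Suppose in addition that, for some $k \in \N$, we have $\mu \in W^{k,1}(\R)$, $\int |u|^{2k}\varphi(u)\,du < \infty$ and $T_\eps = O(\eps^{-2k})$. Then
\begin{equation} \label{eq:main}
  \sqrt{T_\eps}\,\big(\hvt_{T_\eps}(X_\eps) - \vt_0\big) \dto \mathcal{N}(0,\tau^2/J^2) .
\end{equation}
\end{Proposition}

\begin{proof}
We first check the hypotheses of Proposition \ref{prop:linear}. Since $V(x) \ge |x| - C$, the density $\mu(\vt,x)$ and each of its $\vt$-derivatives are $O(e^{-c|x|})$, locally uniformly in $\vt > 0$. Hence $\vt \mapsto \mu(\vt,\cdot) \in L^1(\R)$ is smooth on $(0,\infty)$, and so is $\vt \mapsto \cf_\vt \in H$. The Fourier transform of a nonzero, exponentially decaying function is real analytic and has isolated zeros, so it is nonzero in $H$. As $V$ is not constant, this applies to
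\begin{equation} \label{eq:score}
  \partial_\vt\mu(\vt_0,\cdot) = -\bs^{-1}(V - \mu[V])\,\mu
\end{equation}
and to $\mu(\vt,\cdot) - \mu$ for $\vt \ne \vt_0$. The first gives $J > 0$. The second gives \eqref{eq:ident}, by compactness of the closure of $\Theta$. Lemma \ref{lem:bias} now shows that $\vt_\eps = \Pi(\cf^\eps)$ for small $\eps$, and $\vt_\eps \to \vt_0$.

In proving \eqref{eq:centered} we may assume that $X_0$ is bounded. Indeed, conditioning on $\{|X_0| \le n\}$ preserves \eqref{eq:sde} and changes every probability by at most $\Pb(|X_0| > n)$, and the limit law does not depend on $n$. Write $\hcf := \hcf_{T_\eps}(X_\eps)$. Applying \eqref{eq:mse} to $\cos(ux)$ and $\sin(ux)$ and integrating against $\varphi$ gives
\[
  \E\|\hcf - \cf^\eps\|^2 \le C/T_\eps .
\]
So $\hcf \to \cf_{\vt_0}$ in probability, and $\sqrt{T_\eps}\,\|\hcf - \cf^\eps\|$ is bounded in probability. By \eqref{eq:linear} with $y = \hcf$ and $z = \cf^\eps$, followed by Fubini's theorem,
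\begin{align*}
  \sqrt{T_\eps}\,\big(\hvt_{T_\eps}(X_\eps) - \vt_\eps\big)
  &= \frac{\sqrt{T_\eps}}{J}\,\langle \hcf - \cf^\eps, \partial_\vt\cf_{\vt_0}\rangle + o_\Pb(1) \\
  &= \frac{1}{J\sqrt{T_\eps}}\int_0^{T_\eps}\big(h(X_\eps(t)) - \mu_\eps[h]\big)\,dt + o_\Pb(1) .
\end{align*}
The function $h$ is bounded and continuous with $\mu[h] = 0$, so $\tau_h^2 = \tau^2$ and Proposition \ref{prop:clt} yields \eqref{eq:centered}.

Under the additional assumptions, \eqref{eq:linear} and Lemma \ref{lem:bias} give $\vt_\eps - \vt_0 = O(\|\cf^\eps - \cf_{\vt_0}\|) = o(\eps^k)$. Thus $\sqrt{T_\eps}(\vt_\eps - \vt_0) \to 0$, and \eqref{eq:main} follows.
\end{proof}

\begin{Remark} \label{rem:compare}
The limit \eqref{eq:main} is the conclusion of \cite[Proposition 4.3]{BKP}, which is stated for $V \in C^k$ and $T_\eps = O(\eps^{-\gamma})$ with $0 < \gamma < 2k$. Proposition \ref{prop:main} also allows $\gamma = 2k$ and proves $J > 0$ instead of assuming it. Its first part implies $\hvt_{T_\eps}(X_\eps) \to \vt_0$ in probability, which is \cite[Proposition 4.2]{BKP}. Two points of formulation need comment.

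First, the condition $\mu \in W^{k,1}(\R)$ is used in \cite{BKP} too: this norm is part of the constant in Lemma 4.1 there. It is automatic for $k = 1$, because $\mu$ is $C^1$ and monotone near $\pm\infty$. So for $\gamma \le 2$ we need nothing beyond the printed hypotheses. For general $k$ it holds if $V \in C^k$ and the derivatives of $V$ up to order $k$ grow at most polynomially. In \cite[Remark A.2]{BKP} it is asserted with a growth bound on $V$ alone. Proposition \ref{prop:counter} shows that, read in this literal way, the theorem fails for every $\gamma > 2$.

Second, \cite{BKP} writes $h$ without the complex conjugate and the real part in \eqref{eq:inner}. Both arise when the squared distance is differentiated. The two formulas agree if $V$ and $\varphi$ are even, as in the one-dimensional experiments of that paper.
\end{Remark}

\section{Conclusions} \label{sec:conclusion}

The asymptotic normality of the MDE follows from It\^o's formula, the implicit function theorem and integration by parts. Although the drift is of order $1/\eps$, the estimates involve the fast potential only through the bounded factors $e^{\pm p(x/\eps)/\sigma}$, so no diverging constants have to be tracked. By \eqref{eq:centered}, the fluctuations are Gaussian for every diverging horizon. The restriction on $T_\eps$ serves only to remove the deterministic bias. The explicit formula \eqref{eq:poisson} is special to one dimension, and we do not address the multidimensional question of \cite[Remark 4.4]{BKP}.

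\appendix
\section{Technical results} \label{app}

The following averaging lemma is standard; the case $k = 0$ is Fej\'er's lemma.

\begin{Lemma} \label{lem:average}
Let $q$ be continuous and $1$-periodic with mean $\bar q$, let $k \in \N_0$, and let $g \in W^{k,1}(\R;\mathbb{C})$. Then $I_\eps(g) := \int_\R g(x)(q(x/\eps) - \bar q)\,dx$ satisfies
\[
  |I_\eps(g)| \le C(q,k)\,\eps^k\|g^{(k)}\|_{L^1}, \qquad I_\eps(g) = o(\eps^k) \quad \text{as } \eps \to 0 .
\]
\end{Lemma}

\begin{proof}
Let $w_0 := q - \bar q$, and let $w_{j+1}$ be the primitive of $w_j$ with mean zero on $[0,1]$. Each $w_j$ is periodic and bounded. For $g \in C_c^\infty$, integration by parts gives
\[
  I_\eps(g) = (-\eps)^j \int_\R g^{(j)}(x)\,w_j(x/\eps)\,dx, \quad j \in \N_0 .
\]
Taking $j = k$ gives the bound, which extends to $W^{k,1}$ by density. The functionals $\eps^{-k}I_\eps$ are thus uniformly bounded on $W^{k,1}$. Taking $j = k+1$ shows that they tend to zero on $C_c^\infty$, hence on all of $W^{k,1}$.
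\end{proof}

The last result plays no part in the proofs above and serves only to justify Remark \ref{rem:compare}. Let $\chi$ be smooth and nondecreasing, with $\chi = 0$ on $(-\infty,0]$ and $\chi = 1$ on $[1,\infty)$. Take $\alpha = \sigma = 1$, let $\varphi$ be the standard normal density, and set
\[
  V(x) := \frac{x^2}{2} + \sum_{n \ge 1}\chi\big(e^{n^3}(|x| - n)\big), \qquad p(y) := -\log\Big(1 + \frac12\cos 2\pi y\Big) .
\]
Then $V$ is smooth and even, $0 \le V(x) \le x^2/2 + |x|$, and $xV'(x) \ge x^2$. Since also $J>0$, the printed hypotheses of \cite[Proposition 4.3]{BKP} on $V$, $p$ and $\varphi$ hold for every $k$.

\begin{Proposition} \label{prop:counter}
In this example, \eqref{eq:main} fails for $T_\eps = \eps^{-\gamma}$ whenever $\gamma > 2$.
\end{Proposition}

\begin{proof}
Suppose that \eqref{eq:main} holds. Comparing with \eqref{eq:centered} gives $\vt_\eps - \vt_0 = O(\eps^{\gamma/2})$. By Taylor's formula for $\Pi$ and Lemma \ref{lem:bias} with $k = 1$,
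\[
  \mu_\eps[h] = \langle \cf^\eps - \cf_{\vt_0}, \partial_\vt\cf_{\vt_0}\rangle = J(\vt_\eps - \vt_0) + O(\eps^2) = O(\eps^{1 + 2\eta}),
\]
where $\eta \in (0,1/2]$ is defined by $1 + 2\eta = \min\{\gamma/2, 2\}$. The function $g := h\mu$ is even with integral zero, so its Fourier transform satisfies $\hat g(\pm 2\pi/\eps) = 2\mu[q_\eps]\,\mu_\eps[h]$. Hence $(1 + |\omega|^\eta)\hat g(\omega)$ is integrable, and Fourier inversion gives $|g(x) - g(y)| \le C|x - y|^\eta$ on $\R$.

Put $x_n := n + e^{-n^3}$. Then $\mu(x_n)/\mu(n) \to e^{-1}$, and
\[
  \Big| h(n) - h(x_n)\frac{\mu(x_n)}{\mu(n)} \Big| \le \frac{Ce^{-\eta n^3}}{\mu(n)} \le Ce^{-\eta n^3 + n^2/2 + n} \to 0 .
\]
By the Riemann--Lebesgue lemma, $h(x) \to h_\infty := -\langle \cf_{\vt_0}, \partial_\vt\cf_{\vt_0}\rangle$ as $x \to \infty$. It follows that $h_\infty = 0$.

On the other hand, let $\kappa(x) := e^{-x^2/2}$ be the characteristic function of $\varphi$. Fubini's theorem and \eqref{eq:score} give $h_\infty = \bs^{-1}\Cov_\mu(\kappa * \mu, V)$. The function $\kappa * \mu$ is even, and
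\[
  (\kappa * \mu)'(x) = \int_0^\infty \mu'(y)\big[\kappa(x - y) - \kappa(x + y)\big]\,dy < 0, \quad x > 0 .
\]
So $\kappa * \mu$ is strictly decreasing in $|x|$, while $V$ is strictly increasing in $|x|$. Their covariance is therefore negative, which contradicts $h_\infty = 0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGPSZ} A. Abdulle, G. Garegnani, G. A. Pavliotis, A. M. Stuart and A. Zanoni, Drift estimation of multiscale diffusions based on filtered data, \emph{Found. Comput. Math.} 23 (2023); arXiv:2009.13457.

\bibitem{BLP} A. Bensoussan, J.-L. Lions and G. Papanicolaou, \emph{Asymptotic Analysis for Periodic Structures}, North-Holland, 1978.

\bibitem{Ber} R. Beran, Minimum Hellinger distance estimates for parametric models, \emph{Ann. Statist.} 5 (1977), 445--463.

\bibitem{Bha} R. N. Bhattacharya, On the functional central limit theorem and the law of the iterated logarithm for Markov processes, \emph{Z. Wahrsch. Verw. Gebiete} 60 (1982), 185--201.

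\bibitem{BHKZ} J. I. Borodavka, M. Hirsch, S. Krumscheid and A. Zanoni, Nonparametric estimation of homogenized invariant measures from multiscale data via Hermite expansion, arXiv:2510.25521, 2025.

\bibitem{BK} J. I. Borodavka and S. Krumscheid, Limit theorems for one-dimensional homogenized diffusion processes, \emph{J. Stat. Phys.} 193 (2026), article 35; arXiv:2503.06691.

\bibitem{BKP} J. I. Borodavka, S. Krumscheid and G. A. Pavliotis, A minimum distance estimator approach for misspecified ergodic processes, arXiv:2506.12432, 2025.

\bibitem{CCG} P. Cattiaux, D. Chafa\"i and A. Guillin, Central limit theorems for additive functionals of ergodic Markov diffusions processes, \emph{ALEA} 9 (2012); arXiv:1104.2198.

\bibitem{CGS} L. H. Y. Chen, L. Goldstein and Q.-M. Shao, \emph{Normal Approximation by Stein's Method}, Springer, 2011.

\bibitem{GS} A. Ganguly and P. Sundar, Inhomogeneous functionals and approximations of invariant distributions of ergodic diffusions: error analysis through central limit theorem and moderate deviation asymptotics, arXiv:1805.06388, 2018.

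\bibitem{Kut} Yu. A. Kutoyants, \emph{Statistical Inference for Ergodic Diffusion Processes}, Springer, 2004.

\bibitem{MST} J. C. Mattingly, A. M. Stuart and M. V. Tretyakov, Convergence of numerical time-averaging and stationary measures via Poisson equations, \emph{SIAM J. Numer. Anal.} 48 (2010), 552--577.

\bibitem{Mil} P. W. Millar, A general approach to the optimality of minimum distance estimators, \emph{Trans. Amer. Math. Soc.} 286 (1984), 377--418.

\bibitem{PPS09} A. Papavasiliou, G. A. Pavliotis and A. M. Stuart, Maximum likelihood drift estimation for multiscale diffusions, \emph{Stochastic Process. Appl.} 119 (2009); arXiv:0806.3248.

\bibitem{PS07} G. A. Pavliotis and A. M. Stuart, Parameter estimation for multiscale diffusions, \emph{J. Stat. Phys.} 127 (2007), 741--781.

\end{thebibliography}

\end{document}
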